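\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning in Symmetric Function Spaces:\\ Statistical Query Algorithms Collapse to Kernel Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Norm balls of neural networks, such as the Barron ball, can be learned from few samples, but not by any known efficient algorithm. Kernel methods are efficient, but suffer from the curse of dimensionality on these balls. \citet{liu} ask for a function space that is more adaptive than a reproducing kernel Hilbert space and still efficiently learnable. We prove that in the statistical query (SQ) model there is no such space, as soon as the norm is invariant under rotations (spherical inputs) or merely under permutations of the coordinates (Boolean inputs).
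First, if a norm ball is SQ learnable at cost $\poly(d,1/\eps)$, then an explicit kernel estimator learns it from $\poly(d,1/\eps)$ samples. Quantitatively, accuracy $\eps$ at cost about $d^k$ implies accuracy $5e^{\mathcal{O}(k^2/m)}\eps$ for the kernel of any degree $m\ge k$, and the exponent $k^2/m$ is optimal.
Second, on the sphere, no invariant ball containing a bounded function of constant variance is SQ learnable at polynomial cost. There, convexity can be replaced by closure under signed averages of $2k+2$ terms, which covers networks of finite width and quasi-norms.
Third, on the sphere, low-degree statistics can reduce the kernel sample size at best to its square root, and a trace norm program attains this.
\end{abstract}

\section{Introduction}

A standard way to explain the advantage of neural networks over kernel methods is to exhibit a function space. One defines a norm from the size of the weights, shows that its unit ball can be learned from few samples, and shows that every kernel method needs exponentially many. This has been done for the Barron norm, the path norm and the variation norm \citep{barron,neyshabur,bach,ema,liu}. The resulting separations are statistical: the estimator minimizes the empirical risk over the ball, and no efficient algorithm for this is known.

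\citet{liu} sharpen the statistical side for the path norm, and give a convex program that is efficient only for low-rank data. They conclude that the Barron space may be too large for optimization. They ask for a different space, more adaptive than a reproducing kernel Hilbert space (RKHS) and yet computationally tractable, and they point to single-index and multi-index models as a guide. There is reason to hope for one, since many such models are learned efficiently where kernels fail \citep{staircase,positive}.

Hardness results for particular networks cannot settle this question, because they leave room for another activation, depth or norm. We give a negative answer for all norms at once. We use only two properties: the space is closed under linear combinations, and its norm does not favor particular input directions or coordinates.

\subsection{Problem setting}

We observe independent samples $(x_i,y_i)$ from a distribution $\rho$ with known marginal $\rho_X$, and estimate the target function $f_\rho(x)=\E[y\mid x]$ in $L^2(\rho_X)$. The model is well specified: $f_\rho$ belongs to a known class $\F$. We consider two input models, each with a symmetry group $G$.
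\begin{itemize}
\item[(S)] $\rho_X$ is uniform on the unit sphere of $\R^d$, and $G=SO(d)$.
\item[(C)] $\rho_X$ is any exchangeable distribution on $\{\pm1\}^d$, and $G$ is the group of coordinate permutations.
\end{itemize}
Labels take values in $\{\pm1\}$. These distributions satisfy the bounded data assumption and the moment hypothesis of \citet{liu}, so a learner for their setting must handle them. We measure computation in the statistical query (SQ) model of \citet{kearns}, which includes gradient descent with gradients of bounded precision on any architecture.

\subsection{Contributions and technical challenges}

\begin{itemize}
\item An SQ learner for an invariant norm ball can be replaced by a kernel estimator (Theorem~\ref{thm:main}). Hence, if kernel methods suffer from the curse of dimensionality on the ball, so does every SQ algorithm (Corollary~\ref{cor:curse}). The loss of accuracy in the replacement is optimal up to the constant in its exponent (Proposition~\ref{prop:sharp}).
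\item On the sphere, one bounded function of constant variance makes the whole ball superpolynomially hard (Corollary~\ref{cor:universal}). The comparison with kernels also holds without convexity, for networks of finite width and any architecture (Theorem~\ref{thm:finite}).
\item Low-degree statistics, which model spectral methods, can do better than SQ algorithms. On the sphere they gain at most a square root (Theorem~\ref{thm:ld}), and a convex program attains this gain (Proposition~\ref{prop:trace}).
\end{itemize}

The difficulty is that a function of high degree need not be hard to learn. Its low-degree part may reveal the hidden parameters, and the high-degree part then comes for free. This is how feature learning succeeds on staircase functions. A lower bound must therefore remove the low-degree part \emph{without leaving a ball about which nothing is known}. The general bound for a projection of rank $D$ in a normed space is $\sqrt D$, which is too weak for this purpose. We construct a signed average of symmetries that annihilates all degrees up to $k$, nearly preserves the degrees well above $k^2$, and has total mass at most $5$ for all $k$ and $d$.

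\subsection{Organization and notations}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:learners} defines the two kinds of learners. Section~\ref{sec:main} states the results, Section~\ref{sec:frame} gives the proof framework, and Section~\ref{sec:concl} discusses the scope. The remaining proofs are in the appendix.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho_X)$, and $\E_U$ for the expectation over a uniform (Haar) element $U\in G$. The letters $c,C$ denote positive absolute constants.

\section{Related Works and Preliminaries}\label{sec:related}

\noindent{\bf Lower bounds for particular classes:}
SQ and correlational SQ lower bounds for two-layer networks are due to \citet{song}, \citet{vempala}, \citet{goel} and \citet{dkkz}. They construct hard functions from a given activation. The last of these cancels low-order moments by summing neurons that are equally spaced in a plane, and Theorem~\ref{thm:finite} extends this idea to arbitrary functions. For single-index models whose lowest harmonic has degree $k$, \citet{joshi} obtain SQ cost $d^k$ and low-degree sample size $d^{k/2}$. We find the same two exponents in every rotation-invariant space, but governed by the \emph{highest} degree that matters.

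\medskip\noindent{\bf General comparisons with kernels:}
\citet{abbe} show that a function on the sphere is \emph{weakly} learnable by rotation-equivariant noisy gradient descent exactly when it has a non-negligible low-degree component. We use their computation as Lemma~\ref{lem:schur}. For strong learning of general classes, gradient and SQ methods are more powerful than kernels \citep{malach,patel}. In \emph{agnostic} learning, polynomial regression is known to be essentially SQ optimal \citep{dachman,dkpz}. There the hard target may be chosen outside the class, so the difficulty described above does not arise. Finally, linear estimators have the same worst-case risk on a class and on its convex hull \citep{hayakawa}. Our result is a computational converse: on the convex hull of an invariant class, SQ algorithms can do little better than linear estimators.

\medskip\noindent{\bf Harmonic decomposition:}
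We use the following standard facts \citep{daixu,diaconis,filmus}. There is an orthogonal decomposition $L^2(\rho_X)=\bigoplus_j\V_j$ into levels. Each $\V_j$ is a sum of copies of one absolutely irreducible real representation of $G$, of dimension $N_j$, and these representations are pairwise inequivalent. There is one copy in (S), the spherical harmonics of degree $j$, and there are at most $d+1$ copies in (C). The operator $L$ below acts on $\V_j$ as multiplication by $\lambda_j$.
\begin{center}
\begin{tabular}{lllll}
\toprule
 & levels & $N_j$ & $Lf$ & $\lambda_j$\\
\midrule
(S) & $j\ge0$ & $\binom{d+j-2}{j}+\binom{d+j-3}{j-1}$ & $-\Delta_{\mathbb S^{d-1}}f$ & $j(j+d-2)$\\[3pt]
(C) & $0\le j\le d/2$ & $\binom dj-\binom d{j-1}$ & $\sum_{a<b}\big(f-f\circ(a\,b)\big)$ & $j(d+1-j)$\\
\bottomrule
\end{tabular}
\end{center}
In both cases the semigroup of $L$ is an average of symmetries:
\begin{equation}\label{eq:heat}
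e^{-tL}f=\E[f\circ U_t]\,,
\end{equation}
where $U_t$ is Brownian motion on $SO(d)$ in (S), and the continuous-time random transposition walk in (C).

Let $P_j$, $P_{\le m}$ and $P_{>m}$ be the orthogonal projections onto the indicated levels. Put $N_{>m}=\min_{j>m}N_j$, which is infinite if no such level exists and equals $N_{m+1}$ in (S). The range $\V_{\le m}$ of $P_{\le m}$ consists of the functions that agree on each $G$-orbit with a polynomial of degree at most $m$. Its dimension $D_m$ is therefore at most $(d+1)\binom{d+m}{m}$.

\section{Kernel estimators and statistical query learners}\label{sec:learners}

Let $K_m$ be the reproducing kernel of $\V_{\le m}\subset L^2(\rho_X)$. The \emph{kernel estimator of degree $m$} and its approximation error on a class $\F$ are
\[
\hat f_m=\frac1n\sum_{i=1}^n y_iK_m(x_i,\cdot)\,,\qquad \A_m(\F)=\sup_{f\in\F}\|P_{>m}f\|\,.
\]
The estimator is unbiased for $P_{\le m}f_\rho$, and $\E K_m(x,x)=D_m$. Hence, for $f_\rho\in\F$,
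\begin{equation}\label{eq:kernel}
\E\|\hat f_m-P_{\le m}f_\rho\|^2\le \frac{D_m}{n}\,,\qquad
\E\|\hat f_m-f_\rho\|^2\le \A_m(\F)^2+\frac{D_m}{n}\,.
\end{equation}
Other kernels do not help much. A \emph{linear estimator} has the form $\hat f=\sum_iy_i\psi_i$, with functions $\psi_i$ that depend only on the inputs. This includes kernel ridge regression with any kernel. If $\F$ is $G$-invariant and bounded by $1$, a standard dimension argument (Appendix~\ref{app:schur}) shows that every linear estimator satisfies
\begin{equation}\label{eq:linear}
\sup_{f_\rho\in\F}\E\|\hat f-f_\rho\|\ge \A_m(\F)-\sqrt{n/N_{>m}}\,.
\end{equation}

\begin{definition}[SQ learner]
An SQ learner adaptively submits at most $q$ functions $\phi(x,y)$ with values in $[-1,1]$. For each it receives a number within $\tau$ of $\E_\rho\phi$. It has \emph{accuracy} $\eps$ on $\F$ if, for every $f_\rho\in\F$ and all valid answers, its output is within $\eps$ of $f_\rho$ with probability at least $2/3$. It has \emph{cost} $T$ if $T\ge\max\{d,12q/\tau^2\}$. The \emph{degree} associated with this cost is
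\[
k(T)=\max\{j: N_j\le T\}\ge1\,.
\]
\end{definition}

The learner may depend on $\F$ and may use unlimited computation between queries. If $T=d^a$ with $a$ fixed and $d$ large, then $k(T)=\lfloor a\rfloor$.

A query of the form $\phi_0(x)+y\phi_1(x)$ is called \emph{correlational}; gradients of the squared loss have this form. Its expectation depends only on $f_\rho$. For learners that use only such queries, our SQ lower bounds therefore hold with any noise model, including exact labels $y=f_\rho(x)$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Symmetric inputs]\label{ass:data}
The input model is (S) or (C), and $d\ge4$.
\end{assumption}

\begin{assumption}[Invariant ball]\label{ass:ball}
The class $\F\subset L^2(\rho_X)$ is closed and convex, and consists of functions with values in $[-1,1]$. If $f\in\F$ and $U\in G$, then $-f\in\F$ and $f\circ U\in\F$.
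\end{assumption}

For any $G$-invariant seminorm $\|\cdot\|_{\mathcal X}$ and any radius $R$, the closure of $\{f:\|f\|_{\mathcal X}\le R,\ |f|\le1\}$ satisfies Assumption~\ref{ass:ball}. In (C) this covers the $\ell_1$-path norm of \citet{liu}, all $\ell_p$-path norms of any depth, the spectral Barron norms, and every other norm that ignores the order of the coordinates. In (S) it covers their Euclidean versions. Boundedness of the target is already implied by the moment hypothesis, and the bound $1$ is a normalization.

\subsection{Collapse to kernel methods}

Our main theorem is proved in Section~\ref{sec:frame}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:ball}, suppose that some SQ learner of cost $T$ has accuracy $\eps$ on $\F$. Let $k=k(T)$.
\begin{itemize}
\item[(a)] Let $\tilde f$ minimize $\|P_{\le k}f-\hat f_k\|$ over $f\in\F$. If $f_\rho\in\F$ and $n\ge D_kT$, then $\|\tilde f-f_\rho\|\le2\eps$ with probability at least $2/3$.
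\item[(b)] For every $m\ge k$,
\begin{equation}\label{eq:main}
\A_m(\F)\le 5\exp\big(17k^2/m\big)\,\eps\,.
\end{equation}
\end{itemize}
\end{theorem}

\noindent{\bf Remark:}
\textit{i}) By part (a), the statistics to be measured can be fixed before seeing any data. The only advantage left to a nonlinear method is to extrapolate from low degrees to high ones. Part (b) bounds that advantage.\\
\textit{ii}) Let $T=d^a$ with $a$ fixed and $d$ large, and take $m=k$. The kernel estimator loses a factor $e^{\mathcal O(a)}$ in accuracy. It uses $\mathcal O(T)$ features in (S) and $\mathcal O(dT)$ features in (C).\\
\textit{iii}) The proof of (b) does not use the number of copies in $\V_j$. It holds for Gaussian inputs, and for any rotation-invariant distribution, when $P_{\le m}$ acts on each centered sphere separately.

\medskip
The next corollary translates \eqref{eq:main} into resources, with no restriction on the sizes of $d$ and $\eps$ (proof in Appendix~\ref{app:cor}).

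\begin{corollary}[Curse of dimensionality]\label{cor:curse}
Suppose that Assumptions~\ref{ass:data} and~\ref{ass:ball} hold.
\begin{itemize}
\item[(a)] If an SQ learner of cost $T$ has accuracy $\eps$ on $\F$, then for every integer $r\ge1$ there is an $m$ with $D_m\le T^{18r}$ and $\A_m(\F)\le5T^{204/r}\eps$. In particular, a kernel estimator has root mean squared error at most $15\eps$ with $T^{\mathcal O(\log T)}/\eps^2$ samples.
\item[(b)] Let $a\ge1$, and suppose that every accuracy $\eps\in(0,1)$ is achieved on $\F$ at cost $(d/\eps)^a$. Then for every $\delta\in(0,1)$, a kernel estimator has root mean squared error at most $\delta$ with $(d/\delta)^{\mathcal O(a^2)}$ samples and features.
\end{itemize}
\end{corollary}

Part (b) answers the question of \citet{liu} in the SQ model: an invariant space that is efficiently learnable is efficiently learnable by a kernel. On the sphere, even kernels succeed only on balls of nearly constant functions (proof in Appendix~\ref{app:cor}).

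\begin{corollary}[A lower bound for every space]\label{cor:universal}
For all $a\ge1$ and $v\in(0,1]$ there is a $d_0$ such that the following holds in (S) for $d\ge d_0$. If $\F$ satisfies Assumption~\ref{ass:ball} and contains a function of variance at least $v$, then no SQ learner of cost $d^a$ has accuracy below $\exp(-Ca^2/v)$ on $\F$.
\end{corollary}

Thus one informative classification problem in the ball forces cost $d^{\Omega(\sqrt{\log(1/\eps)})}$, for each fixed small $\eps$ and large $d$.

Extrapolation does bring some gain, and \eqref{eq:main} gives its true size. The example is a space of two-layer networks with a sinusoidal activation (proof in Appendix~\ref{app:sharp}).

\begin{proposition}[Sharpness]\label{prop:sharp}
Fix integers $1\le k\le m$. In (S), let $\F$ be the closed convex hull of the neurons $\pm\cos(\sqrt{2md}\,w^\top x-\pi/4)$ with $\|w\|_2=1$. For all large $d$, an SQ learner of cost $\mathcal O_{k,m}(d^{3k})$ has accuracy $3e^{-k^2/(16m)}$ on $\F$, whereas $\A_m(\F)\ge2/5$.
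\end{proposition}

\noindent{\bf Remark:} The exponent $k^2/m$ in \eqref{eq:main} is therefore optimal up to a constant factor. Take $m$ to be a small multiple of $k^2$ and apply \eqref{eq:linear}. Then SQ cost $d^{\mathcal O(k)}$ suffices where every linear estimator needs $d^{\Omega(k^2)}$ samples. So the quasi-polynomial overhead in Corollary~\ref{cor:curse}(a) cannot be made polynomial if the accuracy is to be kept within an absolute constant.

\medskip
Invariance cannot be dropped from Assumption~\ref{ass:ball} (proof in Appendix~\ref{app:sharp}).

\begin{proposition}[Symmetry is needed]\label{prop:nosym}
For large $d$ and uniform inputs on $\{\pm1\}^{2d}$, there is a class satisfying Assumption~\ref{ass:ball}, except for $G$-invariance, with the following properties. Every accuracy $\eps$ is achieved at SQ cost $\poly(d,1/\eps)$, and every linear estimator needs $2^{\Omega(d)}$ samples for expected error $1/4$.
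\end{proposition}

\subsection{Finite width and quasi-norms}

On the sphere, a few summands can replace convexity. For a class $\G$ let
\[
\G^{(M)}=\Big\{\frac1M\sum_{i=1}^Ma_ig_i:\ g_i\in\G,\ |a_i|\le1\Big\}\,.
\]
The following theorem is proved in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
In (S) with $d\ge4$, let $\G$ be any rotation-invariant class of functions with values in $[-1,1]$, and let $k=k(T)$. If an SQ learner of cost $T$ has accuracy $\eps$ on $\G^{(2k+2)}$, then
\[
\A_m(\G)\le Ck\exp\big(Ck^2/m\big)\,\eps\qquad\text{for every } m\ge k\,.
\]
\end{theorem}

\noindent{\bf Remark:}
\textit{i}) If $\G$ is a class of networks of any depth and activation, then $\G^{(2k+2)}$ consists of networks that are $2k+2$ times wider. The collapse is thus not an effect of infinite width.\\
\textit{ii}) For an invariant quasi-norm, a sum of $M$ elements of the unit ball lies in the ball of radius $M^\kappa$, where $\kappa$ depends only on the constant in the quasi-triangle inequality. Apply the theorem to the ball shrunk by the factor $(2k+2)^{-\kappa}$. This gives \eqref{eq:main} for quasi-normed spaces, with $17$ replaced by $C$ and $5$ by a polynomial in $k$. It covers $\ell_p$ penalties with $p<1$.

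\subsection{Low-degree statistics and a computational algorithm}

Spectral methods can use fewer samples than SQ algorithms. They are commonly modeled by low-degree statistics \citep{hopkins,brennan}. We say that a statistic of $n$ samples has \emph{degree at most $\ell$} if it is a sum of square-integrable functions of at most $\ell$ samples each. This includes all polynomials of degree at most $\ell$. The next two results are proved in Appendix~\ref{app:ld}.

\begin{theorem}\label{thm:ld}
In (S), let $\F$ satisfy Assumption~\ref{ass:ball}. Let $1\le k\le m$, $\ell\ge2$ and $(k+1)\ell^5\le d$. For every $f\in\F$ there is a $g\in\F$ with $\|g\|\ge\frac15e^{-17k^2/m}\|P_{>m}f\|$ such that the following holds. Let $\E_0$ refer to $n$ samples with target $0$, and $\E_1$ to $n$ samples with target $\pm g\circ U$, for a uniform sign and a uniform $U$. Then every statistic $\Psi$ of degree at most $\ell$ satisfies
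\[
(\E_1\Psi-\E_0\Psi)^2\le\big(\cosh(n\theta)-1\big)\mathrm{Var}_0\Psi\,,\qquad
\theta=\Big(\frac{(k+1)\ell^5}{d}\Big)^{(k+1)/2}.
\]
\end{theorem}

\noindent{\bf Remark:} A learner with accuracy below $\|g\|/2$ distinguishes the two cases. Fix $m=k$, and suppose that $\A_k(\F)$ is bounded below, so that linear estimators need $\Omega(d^{k+1})$ samples. Then statistics of degree $d^{o(1)}$ cannot even detect the target with fewer than $d^{(k+1)/2-o(1)}$ samples.

\medskip
The square root is attained by a trace norm, in the manner of the square reshaping of tensors in \citet{mu}. Let $\varphi(x)\in\R^{D_r}$ list an orthonormal basis of $\V_{\le r}$, let $\|\cdot\|_*$ be the trace norm, and put
\begin{equation}\label{eq:program}
\mathcal T=\big\{\varphi^\top A\varphi:\ A=A^\top,\ \|A\|_*\le1\big\}\,,\qquad
\hat f=\operatorname*{argmin}_{f\in\mathcal T}\Big\{\|f\|^2-\frac2n\sum_{i=1}^ny_if(x_i)\Big\}\,.
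\end{equation}
This is a convex program in $\mathcal O(d^{2r})$ variables.

\begin{proposition}\label{prop:trace}
Fix $r\ge1$ and a sufficiently small $\eta>0$. In (S), the class $\F=\{f:|f|\le1,\ \mathrm{dist}(f,\mathcal T)\le\eta^2\}$ satisfies Assumption~\ref{ass:ball}. The estimator \eqref{eq:program} has root mean squared error at most $2\eta^2$ on $\F$ with $\mathcal O_{r,\eta}(d^r\log d)$ samples. For large $d$, every linear estimator needs $\Omega_{r,\eta}(d^{2r})$ samples for expected error $\eta/4$.
\end{proposition}

\section{Proof framework}\label{sec:frame}

Theorem~\ref{thm:main} follows from three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first two are versions of known arguments. The third is the main step.

\medskip\noindent\underline{\bf 1) Decorrelation:} A random symmetry spreads a high-degree function over a large space. This is the alignment computation of \citet{abbe}, with multiplicities allowed.

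\begin{lemma}\label{lem:schur}
If $P_{\le k}g=0$, then $\E_U\langle\phi,g\circ U\rangle^2\le\|\phi\|^2\|g\|^2/N_{>k}$ for every $\phi\in L^2(\rho_X)$.
\end{lemma}

\noindent\underline{\bf 2) Invisible functions:} The usual adversary argument \citep{blum} shows that a learnable class contains no large function with a negligible low-degree part.

\begin{lemma}\label{lem:invisible}
Let $|g|\le1$. Suppose that an SQ learner of tolerance $\tau$ and cost $T$ has accuracy $\eps$ on $\{\pm g\circ U:U\in G\}$. If $\|P_{\le k(T)}g\|\le\tau/2$, then $\|g\|\le\eps$.
\end{lemma}

\noindent\underline{\bf 3) A filter that preserves every invariant ball:} For a level $k\ge1$, put
\[
\Lambda=\sum_{j=1}^k\lambda_j\,,\qquad
h(z)=\Big(\frac{z}{z+\Lambda}\Big)^2\prod_{j=1}^k\frac{z-\lambda_j}{z+\lambda_j}\,,\qquad
h(L)=\sum_jh(\lambda_j)P_j\,.
\]
The use of a Blaschke product at the scale $\Lambda$ is borrowed from the proof of the derivative bound for M\"untz polynomials in \citet{newman}.

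\begin{lemma}\label{lem:filter}
Under Assumptions~\ref{ass:data} and~\ref{ass:ball}, let $f\in\F$ and $g=h(L)f/5$. Then $g\in\F$, $P_{\le k}g=0$, and $\|g\|\ge\frac15e^{-17k^2/m}\|P_{>m}f\|$ for every $m\ge k$.
\end{lemma}

\noindent\underline{\bf 4) Proof of Theorem~\ref{thm:main}:} For (b), let $f\in\F$ and take $g$ from Lemma~\ref{lem:filter}. Lemma~\ref{lem:invisible} gives $\|g\|\le\eps$, and \eqref{eq:main} follows.

For (a), the minimizer exists because $\F$ is weakly compact. We have $n\ge12D_k/\tau^2$. By \eqref{eq:kernel} and Markov's inequality, $\|\hat f_k-P_{\le k}f_\rho\|\le\tau/2$ with probability at least $2/3$. On this event, minimality gives $\|P_{\le k}(\tilde f-f_\rho)\|\le\tau$. Now apply Lemma~\ref{lem:invisible} to $(\tilde f-f_\rho)/2\in\F$. \hfill$\square$

\section{Conclusion and discussion}\label{sec:concl}

For SQ algorithms, changing the norm cannot close the gap between the statistical and computational complexity of the Barron space while keeping its superpolynomial advantage over kernels. A theory of efficient feature learning has to give up one of our hypotheses. It can give up signed sums, as the classes of staircase functions and of positive ReLU networks do \citep{staircase,positive}. It can give up symmetry, as in Proposition~\ref{prop:nosym}. Or it can restrict the noise and transform the labels: with exact labels and Gaussian inputs, bias-free ReLU networks of fixed size are learnable in time polynomial in $d$, with an exponent independent of size and accuracy \citep{ckm,dikr}. The last result also shows why, for general queries, we must allow noise that depends on the input.

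Our lower bounds concern SQ algorithms and low-degree statistics. They are unconditional in these models, but they are not statements about all polynomial-time algorithms. We also leave open the case of permutation-invariant norms with continuous coordinates, where the representations have infinite multiplicity.

\appendix

\section{Proofs of the lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:schur} and of \eqref{eq:linear}}\label{app:schur}

Write $P_j\phi$ and $P_jg$ as matrices $\Phi_j$ and $G_j$, with $N_j$ rows and one column for each copy of the representation $\pi_j$. Then $\langle\phi,g\circ U\rangle=\sum_{j>k}\mathrm{tr}\big(\pi_j(U^{-1})G_j\Phi_j^\top\big)$. By Schur orthogonality, the second moment of this sum is
\[
\sum_{j>k}\frac{\|G_j\Phi_j^\top\|_F^2}{N_j}\le\sum_{j>k}\frac{\|P_jg\|^2\|P_j\phi\|^2}{N_j}\le\frac{\|g\|^2\|\phi\|^2}{N_{>k}}\,.
\]

For \eqref{eq:linear}, condition on the inputs. The estimate then lies in a subspace $H$ of dimension at most $n$ that does not depend on the target. Let $\Pi_H$ be the projection onto $H$. If $\|f\|\le1$ and $\|e\|=1$, then
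\begin{equation}\label{eq:dist}
\mathrm{dist}(f,H)\ge\langle f-\Pi_Hf,e\rangle\ge\langle f,e\rangle-\|\Pi_He\|\,.
\end{equation}
Apply this to $f\circ U$ and $e\circ U$, where $f\in\F$ and $e=P_{>m}f/\|P_{>m}f\|$. Summing the lemma over an orthonormal basis of $H$ gives $\E_U\|\Pi_H(e\circ U)\|^2\le n/N_{>m}$, and \eqref{eq:linear} follows. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:invisible}}

Let $k=k(T)$. Since $y=\pm1$, every query equals $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. Its expectation is $\E\phi_0+\langle\phi_1,f_\rho\rangle$. Consider the oracle that answers $\E\phi_0$ whenever this is valid, and the exact expectation otherwise.

Fix the internal randomness of the learner, and run it with the answer $\E\phi_0$ to every query. This defines at most $q$ queries and an output $f_0$, none of which depends on the target. For each of these queries, Lemma~\ref{lem:schur} gives
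\[
\Pr_U\big[|\langle\phi_1,g\circ U\rangle|>\tau\big]
\le\Pr_U\big[|\langle\phi_1,(P_{>k}g)\circ U\rangle|>\tau/2\big]
\le\frac{4}{\tau^2N_{>k}}<\frac1{3q}\,,
\]
because $N_{>k}>T\ge12q/\tau^2$. So, with probability greater than $2/3$ over $U$, the learner outputs $f_0$ for both targets $\pm g\circ U$. If $\|g\|>\eps$, then $f_0$ is farther than $\eps$ from at least one of them. The failure probability, averaged over $U$, the sign and the internal randomness, then exceeds $1/3$. This is a contradiction. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:filter}}

We have $P_{\le k}g=0$ because $h$ vanishes at $\lambda_0=0,\lambda_1,\dots,\lambda_k$.

\medskip\noindent{\bf Step 1: $g$ belongs to $\F$.}
The rational function $1-h$ vanishes at infinity, and its poles lie on the negative real axis. By partial fractions,
\[
1-h(z)=\int_0^\infty e^{-zt}u(t)\,\mathrm dt\qquad(\mathrm{Re}\,z\ge0)
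\]
for a real, exponentially decaying function $u$. We claim that $\int_0^\infty|u|\le4$. This integral is unchanged when all $\lambda_j$ are multiplied by the same positive number, so we may assume $\Lambda=1$.

On the axis $z=i\omega$, the product in $h$ has modulus $1$, and its derivative has modulus at most $\sum_j2\lambda_j/(\lambda_j^2+\omega^2)\le2/\omega^2$. The factor $(z/(z+1))^2$ has modulus $\omega^2/(1+\omega^2)$, and its derivative has modulus at most $2/(1+\omega^2)$. Therefore
\[
|h'(i\omega)|\le\frac4{1+\omega^2}\,,\qquad|1-h(i\omega)|\le\min\Big\{2,\frac4{|\omega|}\Big\}\,,
\]
where the bound $4/|\omega|$ follows by integrating $h'$ from infinity. Plancherel's identity gives $\int u^2\le16/\pi$ and $\int t^2u^2\le4$. By the Cauchy--Schwarz inequality,
\[
\Big(\int_0^\infty|u|\Big)^2\le\int_0^\infty\frac{\mathrm dt}{1+t^2}\int_0^\infty(1+t^2)u(t)^2\,\mathrm dt\le8+2\pi<16\,.
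\]
Now $h(L)f=f-\int_0^\infty u(t)e^{-tL}f\,\mathrm dt$. By \eqref{eq:heat} and Assumption~\ref{ass:ball}, each $\pm e^{-tL}f$ lies in $\F$. Hence $h(L)f\in5\F$.

\medskip\noindent{\bf Step 2: High degrees survive.}
We may assume that level $m+1$ exists, since otherwise $P_{>m}f=0$. On $[\lambda_k,\infty)$ all factors of $h$ are nonnegative and increasing. It therefore suffices to prove $h(\lambda_{m+1})\ge e^{-17k^2/m}$.

Suppose first that $m\ge4k$. For $j\le k$ put $s_j=\lambda_j/\lambda_{m+1}$. In both models $s_j\le2j/(m+1)\le1/2$, so $s:=\sum_{j\le k}s_j\le2k^2/m$. Since $\frac{1-t}{1+t}\ge e^{-3t}$ on $[0,\frac12]$,
\[
h(\lambda_{m+1})\ge(1+s)^{-2}e^{-3s}\ge e^{-5s}\ge e^{-10k^2/m}\,.
\]

Now let $k\le m<4k$, and put $l=k+1$. In both models, for $1\le j\le k$,
\[
\frac{\lambda_l-\lambda_j}{\lambda_l+\lambda_j}\ge\frac{l-j}{l+j}\cdot\frac{l+1-j}{2l+1-j}\,.
\]
In (S) this follows from $\lambda_j/\lambda_l\le j/l$. In (C) it follows from $\lambda_l-\lambda_j=(l-j)(d+1-l-j)$, $\lambda_l+\lambda_j\le(l+j)(d+1-j)$ and $d\ge2l$. The products of the two fractions over $j$ are the reciprocals of $\binom{2k+1}{k}$ and of the Catalan number $\frac1{k+2}\binom{2k+2}{k+1}$. Each of these numbers is at most $4^k$. Also $\Lambda\le k\lambda_l$, so the first factor of $h(\lambda_l)$ is at least $(1+k)^{-2}\ge4^{-k}$. Thus $h(\lambda_{m+1})\ge h(\lambda_l)\ge64^{-k}\ge e^{-17k^2/m}$. \hfill$\square$

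\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:curse}}

Let $k=k(T)$ and $b(m)=\binom{d+m}{m}=\prod_{i=1}^d(1+m/i)$. We first show that $b(k)\le T^8$. In (S) we have $N_k\ge\prod_{i=1}^{d-2}(1+k/i)\ge b(k)^{1/2}$, because $d\ge4$. In (C) we have $N_k\ge\binom dk/d$ and $d/k\ge2$, so
\[
b(k)\le\Big(\frac{3ed}{2k}\Big)^k\le\Big(\frac dk\Big)^{4k}\le\binom dk^4\le(dT)^4\le T^8\,.
\]
Put $s=\min\{k,d\}$. Since $b(k)\ge2^s$, we get $s\le12\log T$.

Take $m=rk\lceil k/d\rceil$. Then $k^2/m\le s/r$, and Theorem~\ref{thm:main} gives $\A_m(\F)\le5T^{204/r}\eps$. For $i\le d$,
\[
1+\frac mi\le\Big(1+\frac{k(1+k/d)}{i}\Big)^r\le\Big(1+\frac ki\Big)^{2r}.
\]
Hence $D_m\le(d+1)b(k)^{2r}\le T^{18r}$. The choice $r=\lceil204\log T\rceil$ gives $\A_m(\F)\le5e\eps$, and \eqref{eq:kernel} completes the proof of (a).

For (b), use (a) with $\eps=\delta^2/(100d)$, $T=(d/\eps)^a$ and $r=\lceil408a\rceil$. Then $\A_m(\F)\le5\sqrt{d\eps}=\delta/2$ and $D_m\le(d/\delta)^{\mathcal O(a^2)}$. By \eqref{eq:kernel}, $n\ge2D_m/\delta^2$ samples suffice. \hfill$\square$

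\subsection{Proof of Corollary~\ref{cor:universal}}

We use an inequality of \citet{dfko}, in the sharp Gaussian form of \citet{odonnell}. If $p$ is a polynomial of degree at most $k$, $z$ is a standard Gaussian vector and $\mathrm{Var}\,p(z)\ge1$, then
\begin{equation}\label{eq:dfko}
\Pr[|p(z)|>t]\ge\exp(-Ck^2t^2)\qquad\text{for all } t\ge1\,.
\end{equation}

Let $f\in\F$ have variance at least $v$, and let $k=k(d^a)$, so that $k\le a$ for large $d$. Define
\[
p(z)=\sum_{j\le k}\Big(\frac{\|z\|_2}{\sqrt d}\Big)^j(P_jf)\Big(\frac{z}{\|z\|_2}\Big)\,.
\]
This is a polynomial of degree at most $k$. The radius and the direction of $z$ are independent, and $\|z\|_2/\sqrt d\to1$ in every $L^q$ with $q<\infty$. Hence
\[
\delta:=\Big(\E\big[f(z/\|z\|_2)-p(z)\big]^2\Big)^{1/2}\le\|P_{>k}f\|+o(1)\,,
\]
uniformly in $f$. Either $\delta\ge\sqrt v/2$, or $\mathrm{Var}\,p(z)\ge v/4$. In the second case, $|f|\le1$ and \eqref{eq:dfko} give $\delta^2\ge\Pr[|p(z)|>2]\ge\exp(-16Ck^2/v)$. In both cases $\A_k(\F)\ge\exp(-C'a^2/v)$ for large $d$, with an absolute constant $C'$. Theorem~\ref{thm:main}(b) with $m=k$ finishes the proof. \hfill$\square$

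\section{Proofs for the examples}\label{app:sharp}

\subsection{Proof of Proposition~\ref{prop:sharp}}

All limits are for $d\to\infty$ with $k,m$ fixed. Let $f_w(x)=\cos(\sqrt{2md}\,w^\top x-\pi/4)$, and let $Q_j$ be the Gegenbauer polynomial of degree $j$ with $Q_j(1)=1$. For $t=w^\top w'$, the addition formula gives $\langle P_jf_w,P_jf_{w'}\rangle=c_jQ_j(t)$, where $c_j=\|P_jf_w\|^2$.

The variable $\sqrt d\,w^\top x$ converges to a standard Gaussian with all moments, so its orthonormal polynomials converge to the Hermite polynomials. Together with the recurrence for $Q_j$, this gives, uniformly in $t\in[-1,1]$,
\[
c_j\to\frac12e^{-2m}\frac{(2m)^j}{j!}\,,\qquad Q_j(t)\to t^j\,,\qquad
\langle f_w,f_{w'}\rangle\to K(t):=\frac12e^{-2m(1-t)}\,.
\]
In particular $\|P_{>m}f_w\|^2\to\frac12\Pr[\mathrm{Poisson}(2m)>m]\ge\frac14$, because this Poisson variable has median $2m$. So $\A_m(\F)\ge2/5$ for large $d$.

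Next we approximate $K$ by a polynomial, using the random walk method described in \citet{sachdeva}. Let $S$ be the difference of two independent $\mathrm{Poisson}(m)$ variables. Then $K(\cos\vartheta)=\frac12\E\cos(S\vartheta)$. Keeping only the terms with $|S|\le k$ defines a polynomial $p(t)=\sum_{j\le k}p_jt^j$. Since $\E e^{uS}\le e^{2mu^2}$ for $|u|\le1$, the Chernoff bound with $u=k/(4m)$ gives
\[
\sup_{[-1,1]}|K-p|\le\tfrac12\Pr[|S|>k]\le e^{-k^2/(8m)}\,.
\]
A difference of two elements of $\F$ has the form $g=\int f_w\,\mathrm d\nu(w)$, with $\nu$ of total variation at most $2$. Since $\iint Q_j(w^\top w')\,\mathrm d\nu\,\mathrm d\nu=\|P_jg\|^2/c_j$, we obtain, uniformly in $\nu$,
\[
\|g\|^2\le\sum_{j\le k}\frac{|p_j|}{c_j}\|P_jg\|^2+4e^{-k^2/(8m)}+o(1)\,.
\]
So there is an $\eta=\eta(k,m)>0$ such that, for large $d$, $\|P_{\le k}g\|\le\eta$ implies $\|g\|\le3e^{-k^2/(16m)}$.

Let $Y_1,\dots,Y_{D_k}$ be an orthonormal basis of $\V_{\le k}$, so that $\sum_iY_i^2=D_k$. The learner queries each $yY_i(x)/\sqrt{D_k}$ with tolerance $\eta/(2D_k)$. It outputs any element of $\F$ that is consistent with the answers. The difference $g$ between this element and the target satisfies $\|P_{\le k}g\|\le\eta$, and the cost is $\mathcal O(D_k^3/\eta^2)$. \hfill$\square$

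\subsection{Proof of Proposition~\ref{prop:nosym}}

We attach codewords of several lengths to each parity. Write the input as $(x,x')$ with $x,x'\in\{\pm1\}^d$, and let $\chi_S(x)=\prod_{a\in S}x_a$. For $1\le i\le d/4$ put $M_i=4^{i+1}d$. By Hoeffding's inequality and a union bound, there are vectors $c_i(S)\in\{\pm1\}^{M_i}$ with $|c_i(S)^\top c_i(S')|\le2^{-i}M_i$ for all $S\ne S'$. Choose distinct nonconstant parities $\psi_{i,t}(x')$ for $t\le M_i$; there are enough of them when $d$ is large. Let $\F$ be the convex hull of the functions $\pm f_S$, where
\[
f_S=\frac12\chi_S(x)+\frac1{2d}\sum_i\frac1{M_i}\sum_{t\le M_i}c_{i,t}(S)\psi_{i,t}(x')\,.
\]

Fix $i$. Query $y\psi_{i',t}$ for all $i'\le i$ and all $t$, with tolerance $2^{-i}/(4dM_i)$, and output a consistent element of $\F$. Its difference from the target is $g=\sum_S\nu_Sf_S$, where $\|\nu\|_1\le2$ and $\|\sum_S\nu_Sc_i(S)\|_\infty\le2^{-i}$. Expanding the squared Euclidean norm of this vector gives $\|\nu\|_2^2\le4^{-i}+4\cdot2^{-i}$. The queried coefficients contribute at most $4^{-i}$ to $\|g\|^2$. The remaining $\psi$-coefficients contribute at most $\sum_{i'>i}1/M_{i'}\le4^{-i}$. Hence $\|g\|^2=\mathcal O(2^{-i})$. This gives cost $\poly(d,1/\eps)$ for $\eps\ge2^{-d/9}$. For smaller $\eps$, query all $4^d$ Fourier coefficients.

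For linear estimators, apply \eqref{eq:dist} with $f=f_S$ and $e=\chi_S$. The average of $\|\Pi_H\chi_S\|^2$ over $S$ is at most $n2^{-d}$, so the worst-case expected error is at least $\frac12-\sqrt{n2^{-d}}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Let $R_\vartheta\in SO(d)$ rotate each of $p=\lfloor d/2\rfloor$ orthogonal coordinate planes by the angle $\vartheta$. This circle action splits $L^2(\rho_X)$ into integer frequencies. Let $\Pi$ be the orthogonal projection onto the frequencies of modulus greater than $k$. It commutes with every $P_j$.

\medskip\noindent{\bf Step 1: A filter with $2k+2$ terms.}
For $\vartheta\in[0,2\pi)$ and $0\le i\le2k$, put $\vartheta_i=\vartheta+2\pi i/(2k+1)$ and $a_i=\frac1{2k+1}\sum_{|s|\le k}\cos(s\vartheta_i)$. Then $|a_i|\le1$, so for $f\in\G$,
\[
g_\vartheta=\frac1{2k+2}\Big(f-\sum_{i=0}^{2k}a_i\,f\circ R_{\vartheta_i}\Big)\in\G^{(2k+2)}\,.
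\]
Trigonometric interpolation gives $\sum_ia_i\psi(\vartheta_i)=\psi(0)$ for every trigonometric polynomial $\psi$ of degree at most $k$. For each $x$, the function $t\mapsto(P_{\le k}f)(R_tx)$ is of this kind. Hence $P_{\le k}g_\vartheta=0$, and Lemma~\ref{lem:invisible} gives $\|g_\vartheta\|\le\eps$.

The average of $g_\vartheta$ over $\vartheta$ is $\Pi f/(2k+2)$. Thus $\|\Pi f\|\le(2k+2)\eps$ for all $f\in\G$. Apply this to $f\circ U$ and average over $U$. By Schur's lemma,
\begin{equation}\label{eq:weights}
\sum_j\beta_j\|P_jf\|^2\le(2k+2)^2\eps^2\,,\qquad\beta_j=\frac{\dim\Pi\V_j}{N_j}\,.
\end{equation}

\noindent{\bf Step 2: Counting frequencies.}
We show that $\beta_j\ge c\,e^{-Ck^2/j}$ for all $j>k$. With \eqref{eq:weights}, this proves the theorem.

Let $d=2p$, and identify $\R^d$ with $\mathbb C^p$. The complexification of $\V_j$ is the sum, over $a+b=j$, of the spaces of harmonic polynomials of bidegree $(a,b)$. Such a space has frequency $a-b$ and dimension \citep{folland}
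\[
\frac{j+p-1}{p-1}\binom{a+p-2}{a}\binom{b+p-2}{b}\,.
\]
After division by $N_j$, these numbers form the beta-binomial law of $a$ with parameters $(j,p-1,p-1)$. This law is a mixture of $\mathrm{Binomial}(j,t)$ laws. Let $S_j$ be a simple random walk of $j$ steps. For each $t$, one of $a-b$ and $b-a$ stochastically dominates $S_j$. Hence
\[
\beta_j\ge\Pr[S_j>k]\ge c\,e^{-Ck^2/j}\,,
\]
by the standard lower bound for binomial tails that follows from Stirling's formula.

Let $d$ be odd. Under $SO(d-1)$, the space $\V_j$ splits into the harmonics of degrees $j'=0,\dots,j$ in dimension $d-1$, whose dimensions increase with $j'$. Consider the summands with $j'\ge\max\{k+1,j/2\}$. They make up a fraction of $N_j$ that is at least $1/2$ if $j>2k$, and at least $1/(j+1)\ge e^{-4k^2/j}$ if $j\le2k$. Applying the even case to each of them gives the claim, with different constants. \hfill$\square$

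\section{Proofs for low-degree statistics and the convex program}\label{app:ld}

\subsection{Proof of Theorem~\ref{thm:ld}}

Take $g$ from Lemma~\ref{lem:filter}, and put $\chi(U)=\langle g,g\circ U\rangle$. With $\sigma$ the random sign, the likelihood ratio is
\[
\E_{\sigma,U}\prod_{i=1}^n\big(1+\sigma y_ig(Ux_i)\big)=\sum_{I\subseteq\{1,\dots,n\}}\E_{\sigma,U}\prod_{i\in I}\sigma y_ig(Ux_i)\,.
\]
Under $\E_0$, the term indexed by $I$ is orthogonal to every function that omits a sample in $I$. Its squared norm is $\E_U\chi^{|I|}$ if $|I|$ is even, and $0$ otherwise. By the Cauchy--Schwarz inequality,
\[
(\E_1\Psi-\E_0\Psi)^2\le\mathrm{Var}_0\Psi\sum_{\substack{2\le t\le\ell\\ t\text{ even}}}\binom nt\E_U\chi^t\,.
\]
It therefore suffices to prove $\|\chi\|_{L^t(G)}\le\theta$ for these $t$.

Write $\chi=\sum_{j>k}\chi_j$ with $\chi_j(U)=\langle P_jg,(P_jg)\circ U\rangle$, and put $\alpha_j=\|P_jg\|^2$. Then $\sum_j\alpha_j\le1$, $|\chi_j|\le\alpha_j$, and $\|\chi_j\|_{L^2(G)}=\alpha_jN_j^{-1/2}$ by Schur orthogonality. Multilinear monomials are harmonic, so $N_j\ge(d/j)^j$ for $j\le d$.

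Equip $SO(d)$ with the metric $\frac12\mathrm{tr}(X^\top Y)$. Its Ricci curvature is $(d-2)/2$, and $\chi_j$ is an eigenfunction of its Laplacian with eigenvalue $-\lambda_j$. By the Bakry--\'Emery criterion and Gross's theorem \citep[Chapter 5]{bgl}, the heat semigroup at time $s$ is a contraction from $L^2$ to $L^t$ when $e^{(d-2)s}\ge t-1$. Therefore
\[
\|\chi_j\|_{L^t}\le t^{\lambda_j/(d-2)}\|\chi_j\|_{L^2}\le t^{2j}\alpha_jN_j^{-1/2}\qquad(j\le d-2)\,.
\]
Let $J=(k+1)t$, so that $J\le d-2$. For $k<j\le J$ the last bound is at most $\alpha_j(t^4j/d)^{j/2}\le\alpha_j\theta$. For $j>J$, interpolation between $L^2$ and $L^\infty$ gives
\[
\|\chi_j\|_{L^t}\le\alpha_jN_J^{-1/t}\le\alpha_j(J/d)^{k+1}\le\alpha_j\theta\,.
\]
Summing over $j$ completes the proof. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:trace}}

A rotation acts on $\varphi$ by an orthogonal matrix. So $\mathcal T$ is compact, convex, symmetric and invariant, and $\F$ satisfies Assumption~\ref{ass:ball}.

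Let $Z=\frac1n\sum_iy_i\varphi(x_i)\varphi(x_i)^\top-\E[y\varphi\varphi^\top]$. At $f=\varphi^\top A\varphi$, the objective in \eqref{eq:program} equals $\|f-f_\rho\|^2-\|f_\rho\|^2-2\,\mathrm{tr}(AZ)$. Hence $\|\hat f-f_\rho\|^2\le\eta^4+4\|Z\|_{\mathrm{op}}$. Since $\|\varphi(x)\|_2^2=D_r$ and $\E\varphi\varphi^\top=I$, the matrix Bernstein inequality \citep{tropp} gives
\[
\E\|Z\|_{\mathrm{op}}\le C\sqrt{\frac{D_r\log D_r}{n}}+C\,\frac{D_r\log D_r}{n}\,.
\]
This proves the upper bound.

For the lower bound, let $p=x_1^r/\|x_1^r\|$, so that $p^2\in\mathcal T$. By the convergence to Hermite polynomials used in Appendix~\ref{app:sharp}, $\|P_{2r}p^2\|\to\sqrt{(2r)!}/(2r-1)!!\ge1$, and $\|p^6\|$ stays bounded as $d\to\infty$. Let $f=\min\{\eta p^2,1\}$. Then $\|f-\eta p^2\|\le\eta^3\|p^6\|\le\eta^2$ for small $\eta$. So $f\in\F$, and $\A_{2r-1}(\F)\ge\eta/2$ for large $d$. By \eqref{eq:linear}, expected error $\eta/4$ requires $n\ge\eta^2N_{2r}/16$. \hfill$\square$

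\begin{thebibliography}{99}\small
\bibitem[Abbe and Boix-Adser\`a(2022)]{abbe} E.~Abbe and E.~Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. \emph{NeurIPS}, 2022.
\bibitem[Abbe et~al.(2022)]{staircase} E.~Abbe, E.~Boix-Adser\`a, and T.~Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}, 2022.
\bibitem[Bach(2017)]{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.
\bibitem[Bakry et~al.(2014)]{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Barron(1993)]{barron} A.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem[Blum et~al.(1994)]{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
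\bibitem[Brennan et~al.(2021)]{brennan} M.~Brennan, G.~Bresler, S.~Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
\bibitem[Chen et~al.(2021)]{ckm} S.~Chen, A.~Klivans, and R.~Meka. Learning deep ReLU networks is fixed-parameter tractable. \emph{FOCS}, 2021.
\bibitem[Dachman-Soled et~al.(2015)]{dachman} D.~Dachman-Soled, V.~Feldman, L.-Y. Tan, A.~Wan, and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. \emph{SODA}, 2015.
\bibitem[Dai and Xu(2013)]{daixu} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem[Diaconis(1988)]{diaconis} P.~Diaconis. \emph{Group Representations in Probability and Statistics}. IMS, 1988.
\bibitem[Diakonikolas et~al.(2020)]{dkkz} I.~Diakonikolas, D.~Kane, V.~Kontonis, and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. \emph{COLT}, 2020.
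\bibitem[Diakonikolas et~al.(2021)]{dkpz} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\bibitem[Diakonikolas et~al.(2025)]{dikr} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.
\bibitem[Diakonikolas et~al.(2026)]{positive} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem[Dinur et~al.(2007)]{dfko} I.~Dinur, E.~Friedgut, G.~Kindler, and R.~O'Donnell. On the Fourier tails of bounded functions over the discrete cube. \emph{Israel J. Math.}, 160, 2007.
\bibitem[E et~al.(2022)]{ema} W.~E, C.~Ma, and L.~Wu. The Barron space and the flow-induced function spaces for neural network models. \emph{Constr. Approx.}, 55, 2022.
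\bibitem[Filmus(2016)]{filmus} Y.~Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. \emph{Electron. J. Combin.}, 23, 2016.
\bibitem[Folland(1975)]{folland} G.~Folland. Spherical harmonic expansion of the Poisson--Szeg\H{o} kernel for the ball. \emph{Proc. Amer. Math. Soc.}, 47, 1975.
\bibitem[Goel et~al.(2020)]{goel} S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar, and A.~Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. \emph{ICML}, 2020.
\bibitem[Hayakawa and Suzuki(2020)]{hayakawa} S.~Hayakawa and T.~Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. \emph{Neural Networks}, 123, 2020.
\bibitem[Hopkins(2018)]{hopkins} S.~Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University, 2018.
\bibitem[Joshi et~al.(2025)]{joshi} N.~Joshi, H.~Koubbi, T.~Misiakiewicz, and N.~Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.
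\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45, 1998.
\bibitem[Liu et~al.(2024)]{liu} F.~Liu, L.~Dadi, and V.~Cevher. Learning with norm constrained, over-parameterized, two-layer neural networks. \emph{JMLR}, 25, 2024. arXiv:2404.18769.
\bibitem[Malach et~al.(2021)]{malach} E.~Malach, P.~Kamath, E.~Abbe, and N.~Srebro. Quantifying the benefit of using differentiable learning over tangent kernels. \emph{ICML}, 2021.
\bibitem[Mu et~al.(2014)]{mu} C.~Mu, B.~Huang, J.~Wright, and D.~Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. \emph{ICML}, 2014.
\bibitem[Newman(1976)]{newman} D.~J. Newman. Derivative bounds for M\"untz polynomials. \emph{J. Approx. Theory}, 18, 1976.
\bibitem[Neyshabur et~al.(2015)]{neyshabur} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
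\bibitem[O'Donnell and Zhao(2016)]{odonnell} R.~O'Donnell and Y.~Zhao. Polynomial bounds for decoupling, with applications. \emph{CCC}, 2016.
\bibitem[Patel(2026)]{patel} S.~Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
\bibitem[Sachdeva and Vishnoi(2014)]{sachdeva} S.~Sachdeva and N.~Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\bibitem[Song et~al.(2017)]{song} L.~Song, S.~Vempala, J.~Wilmes, and B.~Xie. On the complexity of learning neural networks. \emph{NeurIPS}, 2017.
\bibitem[Tropp(2015)]{tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Vempala and Wilmes(2019)]{vempala} S.~Vempala and J.~Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. \emph{COLT}, 2019.
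\end{thebibliography}

\end{document}
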